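# Near-optimal fixed-kernel SVM iterations for separable convex penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalized support vector machine (SVM) can be trained by solving a sequence of ordinary SVMs that share one kernel matrix. We determine, up to polylogarithmic factors, how many such steps are needed in the worst case. The result covers every finite, coercive, coordinate-separable convex penalty that is minimized at zero, given a bound on the optimal value and an additive error tolerance. The answer is the smaller of the number of distinct instances and an explicit index, which compares one chord of the penalty with one chord of its conjugate. The upper bound is deterministic. The lower bound holds for all randomized algorithms that see the features only through the kernel matrix and matrix–vector products. We evaluate the index for the doubly regularized SVM and for bridge penalties. Only accesses to the data are counted, and arithmetic is exact.

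*Keywords:* Feature selection; SVM; DrSVM; Operator splitting; Oracle complexity

## 1. Introduction

Consider binary classification with instances $x_i\in\mathbb R^p$ and labels $y_i\in\{-1,1\}$. Let $X$ have rows $x_i^T$, and let $Y=\operatorname{diag}(y)$. A penalized SVM solves

$$
F^*=\min_w F(w),\qquad F=f+g,\qquad f(w)=\min_b\sum_i[1-y_i(x_i^Tw+b)]_+ . \tag{1}
$$

Throughout, $g$ is a *separable penalty*: $g(w)=\sum_jg_j(w_j)$, where each $g_j:\mathbb R\to[0,\infty)$ is convex, vanishes at $0$, and tends to infinity in both directions. The ridge penalty gives the ordinary SVM. The $\ell_1$ penalty selects features [1]. The doubly regularized SVM (DrSVM) [2] combines the two:

$$
g(w)=\lambda_1\|w\|_1+\tfrac{\lambda_2}{2}\|w\|^2 . \tag{2}
$$

Here and below, $\|\cdot\|$ is the Euclidean norm.

Ye et al. [3] applied the alternating direction method of multipliers (ADMM) to DrSVM. Liu et al. [4] then found a splitting in which each iteration solves

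$$
\min_w\ f(w)+\tfrac\rho2\|w-v\|^2 . \tag{3}
$$

The solution is $w=v+X^TYa/\rho$, where $a$ solves the ordinary SVM dual

$$
\min_a\ \tfrac1{2\rho}a^TYXX^TYa+(YXv-\mathbf 1)^Ta\qquad\text{s.t.}\quad y^Ta=0,\quad 0\le a\le\mathbf 1 .
$$

The kernel $XX^T$ is formed once. After that, an iteration touches the features only through one product with $X$ and one with $X^T$. The aim was to make the cost depend only weakly on $p$, but [4] left the number of iterations open.

Suppose that $F^*\le B$ and that error $\varepsilon B$ is allowed. For DrSVM, the ergodic rate of ADMM [5] with a tuned $\rho$ gives $O(\sqrt p/\varepsilon)$ iterations. The lower bounds in [6,7] range over whole classes of objectives. They do not say what is possible for one penalty that is known in advance.

Knowing the penalty does help. Reweighted least squares reaches the exponent $1/3$ of $p$ for $\ell_1$ regression [8], and smaller exponents for $\ell_q$ regression [9], but it changes the kernel at every step. For matrix games over a simplex, $\tilde O(\varepsilon^{-2/3})$ products suffice [10], and there are matching deterministic lower bounds [11]. We also recall recent preprints [12] giving the rate $\tilde O(1/K^3)$ after $K$ gradient calls for Euclidean-smooth minimization over an $\ell_1$ ball.

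In this paper we answer the question for all separable penalties at once. We define an index $\kappa=\kappa(g,B,\varepsilon)$. On datasets with at most $n$ distinct instances, the optimal number of iterations is $\min\{n,\kappa+1\}$ up to polylogarithmic factors. For DrSVM with $\lambda_1>0$, it is

$$
\tilde\Theta\Bigl(1+\min\Bigl\{n,\ p,\ \frac{p^{1/3}}{\varepsilon^{2/3}},\ \lambda_1\sqrt{\frac{p}{\lambda_2B\varepsilon}}\Bigr\}\Bigr). \tag{4}
$$

The last two terms are the upper rates obtained by combining smoothing [13] with [12] and with accelerated gradient descent, respectively. We do not claim those two upper rates as new. Our contributions are the index, one algorithm that attains it for every separable penalty, and the matching lower bound for randomized algorithms.

Section 2 gives the algorithm and the two main theorems. Section 3 evaluates the index, and Section 4 concludes. The proofs are in Appendix A.

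## 2. Algorithms and convergence analysis

Fix $B>0$ and $0<\varepsilon\le1$. Given that $F^*\le B$, the task is to find $\hat w$ with $F(\hat w)\le F^*+\varepsilon B$.

### 2.1. An iterative SVM algorithm for separable penalties

Let $g^*$ be the convex conjugate of $g$. It is also separable and nonnegative. Write

$$
g[w,\alpha]=\tfrac12\bigl(g(w+\alpha)+g(w-\alpha)\bigr),
$$

and define $g^*[z,\beta]$ in the same way. The *gap* of these two chords is

$$
\eta=g[w,\alpha]+g^*[z,\beta]-w^Tz .
$$

It is nonnegative by convexity and the Fenchel–Young inequality. Let $\sigma_k(\alpha)$ be the Euclidean norm of $\alpha$ after its $k$ entries of largest magnitude are deleted.

**Definition.** The *chord index* $\kappa$ is the largest integer $k\ge0$ for which some $w,\alpha,z,\beta\in\mathbb R^p$ with finite gap satisfy

$$
g[w,\alpha]\le B,\qquad \sigma_k(\alpha)\,\sigma_k(\beta)\ \ge\ k\,(\varepsilon B+\eta). \tag{5}
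$$

Thus $\kappa<p$. The index is large when $g$ is nearly affine along many coordinates while $g^*$ is nearly affine along many coordinates at a nearly conjugate point.

Let $R$ bound the norms of the points of $\{g\le2B\}$, and let $R'$ bound the norms of the subgradients of $g$ there. Then $RR'\ge2B$. Put

$$
L=\ln\frac{2pRR'}{\varepsilon B}.
$$

Rescaling $F$ and $w$ by scalars preserves $\kappa$, $L$ and the form of (3). In describing and analyzing the algorithm we therefore take $B=1$ and $R'=R$. Let $h=C_1L$ for a large absolute constant $C_1$. Let $k$ be the least power of two with $k\ge8h^2(\kappa+1)$.

**Candidates.** The $t$-th call to (3) yields a point $w_t$, the value $f(w_t)$, and the subgradient $s_t=\rho(v-w_t)$. The calls made so far define

$$
\phi(w)=\max\Bigl\{0,\ \max_t\bigl[f(w_t)+s_t^T(w-w_t)\bigr]\Bigr\},\qquad
\psi(z)=\max_t\bigl[-f(w_t)-z^Tw_t\bigr].
$$

Fix a level $\ell\in[0,1]$. With all of $w,\alpha,z,\beta$ restricted to norm at most $R$, define

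$$
\begin{aligned}
V(\gamma)&=\{w:\ \exists\alpha,\ \sigma_k(\alpha)\ge\gamma\sqrt k,\ \ \phi(w)+g[w,\alpha]\le\ell\},\\
U(\gamma)&=\{z:\ \exists\beta,\ \sigma_k(\beta)\ge\gamma\sqrt k,\ \ \psi(z)+g^*[z,\beta]\le-\ell-\varepsilon/2\}.
\end{aligned}
$$

These sets shrink as calls are made. The closed convex set $V(0)$ holds the candidates for a solution of value at most $\ell$. The closed convex set $U(0)$ holds the candidates for a dual certificate that $F^*\ge\ell+\varepsilon/2$. The algorithm eliminates the candidates that carry long chords first.

**Measures.** Given a nonempty set $S$ and a scale $\gamma\le2R$, choose $x^0\in S$. For each $N=1,2,4,\dots,2k$ in turn, repeat the following step as long as possible. Find a point $x\in S$ with at least $2k/N$ unmarked coordinates satisfying $|x_j-x_j^0|\ge2N\gamma$, and mark exactly $2k/N$ of them.

Set $\tau_j=2R$ if $j$ is marked, and $\tau_j=\gamma$ otherwise. Let $\nu(S,\gamma)$ be the log-concave probability measure with density proportional to

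$$
\prod_j\frac1{\cosh\bigl((x_j-x^0_j)/\tau_j\bigr)} .
$$

To *cut* a measure towards a closed convex set, let $\bar x$ be its centroid and $x'$ the point of the set nearest to $\bar x$. Then condition the measure on the halfspace $\{x:(\bar x-x')^T(x-\bar x)\le0\}$.

**Algorithm 1.** Test of a level $\ell$.

1. Call (3) with $v=0$ and $\rho=1$. Set $\gamma=\gamma'=2R$.
2. If $V(0)=\emptyset$, report that $F^*>\ell$ and stop. If $U(0)=\emptyset$, return $\hat w=\sum_t\omega_tw_t$, where the probability vector $\omega$ minimizes $\sum_t\omega_tf(w_t)+g(\sum_t\omega_tw_t)$.
3. Start a *phase*. If $h^2\gamma\gamma'>\varepsilon/2$, its targets $\mathcal V,\mathcal U$ are the closed convex hulls of $V(\gamma/2)$ and $U(\gamma'/2)$. Otherwise they are $V(0)$ and $U(0)$. Set $\nu=\nu(V(0),\gamma)$ and $\nu'=\nu(U(0),\gamma')$.
4. While both targets are nonempty:
   - Let $\bar w,\bar z$ be the centroids of $\nu,\nu'$. Call (3) with $\rho=\gamma'/\gamma$ and $v=\bar w-\bar z/\rho$. Update the targets.
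   - If both remain nonempty, cut $\nu$ towards $\mathcal V$ when $\operatorname{dist}(\bar w,\mathcal V)\ge h\gamma$, and cut $\nu'$ towards $\mathcal U$ otherwise.
5. Halve $\gamma$ if $\mathcal V=\emptyset$, and halve $\gamma'$ otherwise. Go to step 2.

**Algorithm 2.** Run Algorithm 1 at $\ell=1$. Then bisect $[0,1]$ until the interval has length at most $\varepsilon/2$. A returned point lowers the upper endpoint, and a report raises the lower endpoint. Output the point returned at the final upper endpoint.

The use of levels comes from bundle methods [14], and primal–dual cuts from proximal steps appear in projective splitting [15]. Cutting at a centroid is the classical center-of-gravity method; see [16].

### 2.2. Computational cost analysis

We count data accesses in the manner of [4]. An algorithm is given $g,B,\varepsilon$, the labels and $XX^T$. In one *round* it may compute one product $Xv$ and one product $X^Ta$, for vectors of its choice. All other computation is free and exact.

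A call to (3) takes one round. This includes the value $f(w_t)$, because $Xw_t=Xv+XX^TYa/\rho$. The model contains the three algorithms of [4], with any schedule for $\rho$. It also contains methods that never solve an SVM. A dataset with at most $n$ distinct instances can be read completely in $n$ rounds, since $XX^T$ identifies the repeated rows.

We do not claim that the free computation in Algorithm 1 takes polynomial time.

### 2.3. Convergence analysis

Below, $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Let $g$ be a separable penalty. Let $f:\mathbb R^p\to[0,\infty]$ be any closed convex function with $\min(f+g)\le B$. Algorithm 2 returns $\hat w$ with $F(\hat w)\le F^*+\varepsilon B$ after at most $C(\kappa+1)L^6$ calls to (3).*

The bound does not involve the scale or conditioning of the data. Since the loss is arbitrary, the theorem also covers multi-class hinge losses, with $p$ equal to the total number of coefficients.

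**Theorem 2.** *Let $g$ be a separable penalty. Suppose that a randomized algorithm uses at most $K$ rounds. Suppose also that it finds $\hat w$ with $F(\hat w)\le F^*+\varepsilon B$, with probability at least $2/3$, on every dataset that has $F^*\le B$ and at most $n$ distinct instances, repetitions being allowed. Then*

$$
K+1\ \ge\ c\,\min\Bigl\{n,\ \frac{\kappa+1}{\ln(\kappa+2)}\Bigr\}.
$$

Together with the observation on reading the data, these theorems give the optimal number of rounds as $\min\{n,\kappa+1\}$, up to powers of $L$.

## 3. Evaluation for specific penalties

We write $\asymp$ for equality up to constant factors.

**Theorem 3.**

*(a) For the penalty (2) with $\lambda_1>0$ and $\lambda_2\ge0$, put $\mu=\lambda_2B/\lambda_1^2$. Then, with absolute constants,*

$$
\kappa+1\asymp1+\min\Bigl\{p,\ (p/\varepsilon^2)^{1/3},\ \sqrt{p/(\mu\varepsilon)}\Bigr\}.
$$

*(b) For $g=\lambda\|w\|_q^q$ with $\lambda>0$ and $1<q<\infty$, put $\delta=|1/q-1/2|$. Then, with constants depending only on $q$,*

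$$
\kappa+1\asymp\min\bigl\{p,\ (p/\varepsilon)^{\delta/(1+\delta)}\bigr\}.
$$

*(c) Let every $g_j$ equal one even function $g_0$ with $g_0'(0+)>0$. Then $\kappa+1\asymp p^{1/3}$, with constants depending only on $g_0$, $B$ and $\varepsilon$.*

*In each case one can take $L=O(\ln(2p/\varepsilon))$, with the same dependence of constants.*

Part (a) gives (4). For $\varepsilon\le1/(p(1+\mu))$ it gives $\kappa+1\asymp p$. At that accuracy, the worst case needs $\tilde\Omega(\min\{n,p\})$ rounds even when the objective is strongly convex.

At fixed accuracy and for $q>2$, part (b) gives the exponent $(q-2)/(3q-2)$. Reweighting attains this exponent for regression [9]. Here it is attained with one kernel, and it is optimal in that model.

Part (c) covers every even penalty that treats the features alike and selects them through a kink at zero. In the worst case, at fixed $B$ and $\varepsilon$, each of them costs $\tilde\Theta(\min\{n,p^{1/3}\})$ rounds. The ordinary SVM costs one.

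## 4. Conclusion

For separable convex penalties, the chord index determines the worst-case number of fixed-kernel SVM iterations up to polylogarithmic factors. In particular, the iteration count for DrSVM must grow polynomially with $p$ until it is comparable to the number of distinct instances. We have not treated nonseparable penalties, and we have not reduced the work between calls to a practical level.

## Appendix A

### A.1. Proof of Theorem 1

We use the normalization $B=1$, $R'=R$. Let $\xi\in\mathbb R^p$ have independent coordinates with density $1/(\pi\cosh t)$.

**Lemma 1.** *Let $0<\gamma\le2R$. Suppose that $S=V(0)\ne\emptyset$ and $V(\gamma)=\emptyset$. For every $x\in S$, the Kullback–Leibler divergence of the law of $x+\gamma\xi$ from $\nu(S,\gamma)$ is at most*

$$
D=2k\log_2(4k)\,\bigl(5+\ln(2R/\gamma)\bigr).
$$

*The same holds with $U$ in place of $V$.*

*Proof.* Take $x^1,\dots,x^N\in S$. Give $x^0$ weight $1/2$ and each $x^i$ weight $1/(2N)$, and let $w$ be the weighted mean. For each coordinate $j$ choose any index $i(j)\in\{1,\dots,N\}$, and put

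$$
\alpha_j=\frac{x_j^{i(j)}-x_j^0}{2N}.
$$

Then $\|\alpha\|^2\le N(2R)^2/(2N)^2\le R^2$.

The numbers $w_j\pm\alpha_j$ are the weighted means obtained by moving weight $1/(2N)$ between $x^0$ and $x^{i(j)}$, in either direction. Apply convexity to each $g_j$ and sum over $j$. This shows that $g[w,\alpha]$ is at most the weighted mean of the values $g(x^i)$. Since $\phi$ is convex too, $\phi(w)+g[w,\alpha]\le\ell$. As $V(\gamma)$ is empty, we conclude that

$$
\sigma_k(\alpha)<\gamma\sqrt k. \tag{6}
$$

For each $N$, the marking step succeeds fewer than $N$ times. Otherwise the points found would give an $\alpha$ with $2k$ entries of magnitude at least $\gamma$, contradicting (6). Hence at most $2k\log_2(4k)$ coordinates are marked.

Fix $x\in S$ and let $d=x-x^0$. With $\chi=\ln\cosh$, coordinate $j$ contributes

$$
\ln(\tau_j/\gamma)+\mathbb E\bigl[\chi\bigl((d_j+\gamma\xi_j)/\tau_j\bigr)-\chi(\xi_j)\bigr]
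$$

to the divergence. We have $|\chi'|\le1$, $0\le\chi''\le1$ and $\mathbb E\chi'(\xi_j)=0$. So a marked coordinate contributes at most $1+\ln(2R/\gamma)$. An unmarked one contributes at most $\min\{d_j^2/(2\gamma^2),\,|d_j|/\gamma\}$.

By (6) with $N=1$, we have $\sum_j\min\{d_j^2,4\gamma^2\}\le8k\gamma^2$. The unmarked coordinates with $|d_j|<2\gamma$ therefore contribute at most $4k$.

For each $N$, fewer than $2k/N$ unmarked coordinates have $|d_j|\ge2N\gamma$. In particular, none has $|d_j|\ge4k\gamma$. For $N=1,2,4,\dots,k$, those with $2N\gamma\le|d_j|<4N\gamma$ contribute at most $8k$. The unmarked total is thus at most $8k\log_2(4k)$, which proves the bound.

The argument used only convexity and separability, so it applies equally to $\psi$, $g^*$ and $U$. ∎

**Lemma 2.** *In the setting of Lemma 1, put $T=\lceil5(D+1)\rceil$ and assume $4T\le e^{h/2}$. Suppose that $\nu(S,\gamma)$ is cut successively towards a decreasing sequence of nonempty closed convex subsets of $S$. If each subset is at distance at least $h\gamma$ from the current centroid, then there are fewer than $T$ cuts.*

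*Proof.* Suppose there are $T$ cuts. Let $H$ be the intersection of their halfspaces, and let $\nu$ be the initial measure. A halfspace containing the centroid of a log-concave density has probability at least $1/e$ [17, Lemma 5.12]. Applying this to each discarded side gives

$$
\nu(H)\le(1-1/e)^T\le e^{-0.45T}.
$$

Choose $x$ in the last subset. It lies inside each of the halfspaces, at distance at least $h\gamma$ from the boundary. For $|s|\le1/2$,

$$
\mathbb Ee^{s\xi_j}=1/\cos(\pi s/2)\le e^{\pi^2s^2/4}.
$$

Hence $\Pr(u^T\xi>h)\le2e^{-h/2}$ for every unit vector $u$. A union bound gives $\Pr(x+\gamma\xi\in H)\ge1/2$.

The data-processing inequality, applied to the event $H$, now yields

$$
D\ \ge\ \tfrac12\ln\frac1{\nu(H)}-\ln2\ \ge\ 0.225\,T-\ln2\ >\ D,
$$

a contradiction. ∎

**Lemma 3.** *If both targets are nonempty after a call in step 4, then $\operatorname{dist}(\bar w,\mathcal V)\ge h\gamma$ or $\operatorname{dist}(\bar z,\mathcal U)\ge h\gamma'$.*

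*Proof.* Put $\Delta(w,z)=\phi(w)+\psi(z)+w^Tz$. We first show that

$$
\Delta\le-h^2\gamma\gamma'\quad\text{on }\mathcal V\times\mathcal U. \tag{7}
$$

Adding the inequalities that define $V$ and $U$ gives $\Delta(w,z)\le-\varepsilon/2-\eta$, where $\eta$ is the gap of the witnessing chords. This proves (7) when $h^2\gamma\gamma'\le\varepsilon/2$.

Otherwise take $w\in V(\gamma/2)$ and $z\in U(\gamma'/2)$, with witnesses $\alpha,\beta$. Since $\phi\ge0$, we have $g[w,\alpha]\le1$. The maximality of $\kappa$ gives

$$
(\kappa+1)(\varepsilon+\eta)>\sigma_{\kappa+1}(\alpha)\sigma_{\kappa+1}(\beta)\ge\sigma_k(\alpha)\sigma_k(\beta)\ge k\gamma\gamma'/4 .
$$

By the choice of $k$, we get $\Delta(w,z)\le-(\varepsilon+\eta)/2\le-h^2\gamma\gamma'$. The function $\Delta$ is continuous and convex in each variable separately, so the inequality extends to the closed convex hulls. This proves (7).

Now let $t$ be the latest call, so that $\rho w_t+s_t=\rho\bar w-\bar z$. Using $u^Tu'\ge-\|\rho u-u'\|^2/(4\rho)$ and $\rho=\gamma'/\gamma$, we obtain

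$$
\begin{aligned}
\Delta(w,z)&\ge(w-w_t)^T(s_t+z)\ge-\frac{\|\rho(w-\bar w)-(z-\bar z)\|^2}{4\rho}\\
&\ge-\frac{\gamma\gamma'}4\Bigl(\frac{\|w-\bar w\|}{\gamma}+\frac{\|z-\bar z\|}{\gamma'}\Bigr)^2 .
\end{aligned}
$$

By (7), the last bracket is at least $2h$ throughout $\mathcal V\times\mathcal U$. ∎

**Number of calls.** Every phase starts with $V(\gamma)=U(\gamma')=\emptyset$. This is true initially because $\|\alpha\|,\|\beta\|\le R$, and step 5 preserves it.

Each phase halves $\gamma\gamma'$, and a phase with $h^2\gamma\gamma'\le\varepsilon/2$ is the last. So there are $O(L)$ phases. In each of them $\gamma\gamma'\ge\varepsilon/(4h^2)$, and hence both scales are at least $\varepsilon/(8Rh^2)$.

Since $k\le16h^2(\kappa+1)\le16h^2p$, both measures have

$$
T\le Ch^2(\kappa+1)(L+\ln h)^2,
$$

with $C$ independent of $C_1$. As $\kappa+1\le e^L$, the condition $4T\le e^{h/2}$ holds once $C_1$ is large enough. By Lemmas 1–3, a phase makes $O((\kappa+1)L^4)$ calls. Algorithm 2 tests $O(L)$ levels, which gives $O((\kappa+1)L^6)$ calls in total.

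**Correctness.** Since $\phi\le f$, every $w$ with $F(w)\le\ell$ belongs to $V(0)$. The minimum of $F$ is attained, so the report $F^*>\ell$ is correct.

Suppose instead that $U(0)=\emptyset$. Then

$$
\min_t\bigl[f(w_t)+z^Tw_t\bigr]-g^*(z)<\ell+\varepsilon/2\qquad\text{whenever }\|z\|\le R .
$$

Put $\tilde g(w)=\sup_{\|z\|\le R}\{z^Tw-g^*(z)\}$. By the minimax theorem, some probability vector $\omega$ satisfies

$$
\sum_t\omega_tf(w_t)+\tilde g\Bigl(\sum_t\omega_tw_t\Bigr)\le\ell+\varepsilon/2<2 .
$$

On $\{g\le2\}$ we have $\tilde g=g$. Outside this set $\tilde g\ge2$, by convexity along rays from the origin. Since $f\ge0$, the last display therefore holds with $g$ in place of $\tilde g$. The point returned in step 2 thus has $F(\hat w)\le\ell+\varepsilon/2$.

The test at $\ell=1$ must return a point, because $F^*\le1$. The final interval $[\ell_-,\ell_+]$ has $\ell_-\le F^*$. Hence the output satisfies $F(\hat w)\le\ell_++\varepsilon/2\le F^*+\varepsilon$. ∎

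### A.2. Proof of Theorem 2

We build a dataset from a random orthogonal matrix $O$. Its kernel does not depend on $O$, but its optimal value usually reveals $\det O$. Conditional rotational invariance is a familiar tool for matrix–vector lower bounds; see [18], and [19] for recent results on linear systems.

Let $w,\alpha,z,\beta$ satisfy (5) with $k=\kappa$, and put $\bar\eta=\varepsilon B+\eta$. Let $m\ge2$ be even and let $\Lambda=C\sqrt{\ln(4m)}\ge2$, with $C$ sufficiently large. Assume that

$$
2m+1\le n,\qquad 32\Lambda^2m\le\kappa. \tag{8}
$$

We show that $2K+1\ge m$. Taking the largest admissible $m$ then proves the theorem. If there is no admissible $m$, the theorem is trivial for small $c$.

**Step 1: two cubes.** There are $4m$ disjoint sets of coordinates, on each of which $\alpha$ has norm at least

$$
a_0=\sigma_\kappa(\alpha)/\sqrt{8m}.
$$

If $4m$ entries have magnitude at least $a_0$, take singletons. Otherwise, since $4m\le\kappa$, the entries counted in $\sigma_\kappa(\alpha)$ are all smaller than $a_0$ in magnitude. Their squares sum to $8ma_0^2$, so they can be packed greedily into $4m$ sets, each of squared norm in $[a_0^2,2a_0^2)$.

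Let $u_1,\dots,u_{4m}$ be the normalized restrictions of $\alpha$ to these sets. If $d$ is in their span and $\max_i|u_i^Td|\le a_0$, then $|d_j|\le|\alpha_j|$ for all $j$. Convexity of each $g_j$ gives

$$
g(w+d)\le g[w,\alpha]+s^Td. \tag{9}
$$

Here $s_j$ is the slope of the chord of $g_j$ between $w_j\pm\alpha_j$, and $s_j=0$ if $\alpha_j=0$.

In the same way, $\beta$ gives orthonormal vectors $u'_1,\dots,u'_{4m}$, a number $b_0=\sigma_\kappa(\beta)/\sqrt{8m}$, and a vector $s'$. They satisfy

$$
g^*(z+d)\le g^*[z,\beta]+s'^Td \tag{10}
$$

whenever $d\in\operatorname{span}(u'_i)$ and $\max_i|u_i'^Td|\le b_0$.

Choose a $p\times m$ matrix $Q$ with orthonormal columns in $\operatorname{span}(u'_i)$, all orthogonal to $w,z,s'$. Then choose a $p\times(m+1)$ matrix $[P\ \ e]$ with orthonormal columns in $\operatorname{span}(u_i)$, all orthogonal to $w,z,s$ and to the columns of $Q$. This is possible because $4m\ge2m+4$.

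**Step 2: the dataset.** Put

$$
\theta=a_0/\Lambda,\qquad\theta'=2\bar\eta/\theta,\qquad z_0=z+\theta'e,\qquad r=w^Tz+2\bar\eta .
$$

By (5) and (8), $a_0b_0\ge\kappa\bar\eta/(8m)\ge4\Lambda^2\bar\eta$. Hence $2\theta'\Lambda\le b_0$. Also $r>0$, because $g,g^*\ge0$ implies $w^Tz\ge-\eta$.

Let $O$ be uniformly distributed on the $m\times m$ orthogonal matrices, and let $e_1$ be the first coordinate vector of $\mathbb R^m$. Define

$$
A=(I-O)P^T+(I+O)Q^T-e_1e^T,\qquad M=2\theta'm\Lambda/r .
$$

The dataset consists of the rows of $MA$ and of $-MA$ with label $+1$, and the instance $-2z_0/r$ with label $-1$. Each is repeated $\lceil r/2\rceil$ times. We have

$$
AA^T=4I+e_1e_1^T,\qquad Az_0=-\theta'e_1 ,
$$

so the kernel does not depend on $O$. A product with $X$ requires one product with $O$, and a product with $X^T$ requires one with $O^T$.

If $Ax=0$ and $z_0^Tx=r$, then $f(x)=0$, as the bias $b=1$ shows. For any $x$, add the loss of the negative instance to the largest loss of a positive instance. The sum is at least $[2-2z_0^Tx/r+M\|Ax\|_\infty]_+$, whatever the bias. Taking the repetitions into account,

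$$
f(x)\ge r-z_0^Tx+\theta'm\Lambda\|Ax\|_\infty. \tag{11}
$$

**Step 3: the two cases.** Put $H=I-2e_1e_1^T$. Let $\tilde O=O$ if $\det O=-1$, and $\tilde O=HO$ otherwise. In both cases $\tilde O$ is uniform on the orthogonal matrices of determinant $-1$. Since $m$ is even, it has the eigenvalue $1$.

Choose a uniformly random unit vector fixed by $\tilde O$. By invariance under conjugation, it is uniform on the sphere. Divide it by its first coordinate to obtain $\zeta$, so that $\tilde O\zeta=\zeta$ and $e_1^T\zeta=1$.

The vector $\zeta$ is distributed as $G/G_1$ for a standard Gaussian vector $G$. We have $|G_1|\ge1/20$ with probability at least $0.95$. A Gaussian union bound then shows that, given either value of $\det O$, with probability at least $0.9$,

$$
\|\zeta\|_\infty\le\Lambda,\qquad\max_i|u_i^TP\zeta|\le\Lambda,\qquad\max_i|u_i'^TQ\zeta|\le\Lambda. \tag{12}
$$

Assume that (12) holds.

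*If $\det O=1$,* then $O\zeta=H\zeta=\zeta-2e_1$. Put $d=\theta(e+P\zeta/2)$. Then $A(w+d)=0$ and $z_0^T(w+d)=r$, so $f(w+d)=0$. Moreover $s^Td=0$ and $|u_i^Td|\le\theta(1+\Lambda/2)\le a_0$. By (9),

$$
F^*\le g[w,\alpha]\le B. \tag{13}
$$

*If $\det O=-1$,* then $\zeta^TO=\zeta^T$, and so $\zeta^TAx=2(Q\zeta)^Tx-e^Tx$. Since $\|\zeta\|_1\le m\Lambda$, inequality (11) gives

$$
f(x)\ge r-z_0^Tx-\theta'\zeta^TAx=r-(z+2\theta'Q\zeta)^Tx .
$$

The vector $2\theta'Q\zeta$ meets the conditions of (10) and is orthogonal to $s'$. Therefore

$$
F^*\ge r-g^*[z,\beta]=g[w,\alpha]-\eta+2\bar\eta\ge g[w,\alpha]+2\varepsilon B. \tag{14}
$$

**Step 4: the determinant is hidden.** Run the algorithm for at most $K$ rounds, and evaluate $F(\hat w)$ with one more product. Accept if it has produced an output with $F(\hat w)\le g[w,\alpha]+\varepsilon B$. By (13), this test accepts with probability at least $0.6$ given $\det O=1$. By (14), it accepts with probability at most $0.1$ given $\det O=-1$.

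Suppose that $2K+1<m$, and fix the algorithm's random choices. Each answer prescribes the image under $O$ of one vector, since $O^Ta=x$ means $Ox=a$. By induction on the queries, the conditional law of $O$ is uniform on the orthogonal matrices with the prescribed action on the span of these vectors.

That span is a proper subspace, so some reflection fixes it pointwise. Right multiplication by this reflection preserves the conditional law and reverses $\det O$. Hence $\det O$ is independent of all the answers, which contradicts the two acceptance probabilities. ∎

### A.3. Proof of Theorem 3

Normalize to $B=1$ and put $\bar\eta=\varepsilon+\eta$. The Fenchel–Young inequality and convexity give

$$
g[w,\alpha]-g(w)\le\bar\eta,\qquad g^*[z,\beta]-g^*(z)\le\bar\eta. \tag{15}
$$

We also use the elementary bound $\sigma_k(x)\le k^{1/2-1/r}\|x\|_r$ for $k\ge1$ and $1\le r\le2$. In the lower estimates we take $1\le k\le p/4$.

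**(a)** After rescaling, $g=\|w\|_1+\frac\mu2\|w\|^2$ and $g_j^*(t)=(|t|-1)_+^2/(2\mu)$. For $\mu=0$, the conjugate is the indicator of $[-1,1]$.

Suppose that (5) holds. Then $\|\alpha\|_1\le1$, and (15) gives $\mu\|\alpha\|^2\le2\bar\eta$. For $\mu>0$, the second derivative of $g_j^*$ equals $1/\mu$ outside an interval of length $2$. Thus

$$
g_j^*[z_j,\beta_j]-g_j^*(z_j)=\frac12\int_{-|\beta_j|}^{|\beta_j|}(|\beta_j|-|t|)\,(g_j^*)''(z_j+t)\,dt\ \ge\ \frac{(|\beta_j|-1)_+^2}{2\mu}.
$$

It follows that $\|\beta\|\le\sqrt p+\sqrt{2\mu\bar\eta}$, and this also holds for $\mu=0$. Consequently

$$
k\bar\eta\le\sqrt p\,\min\bigl\{k^{-1/2},\ \sqrt{2\bar\eta/\mu}\bigr\}+2\bar\eta .
$$

Since $\bar\eta\ge\varepsilon$ and $\kappa<p$, the upper estimate follows.

For the lower estimate, let $t=\min\{1/(4k),\sqrt{\varepsilon/(4k\mu)}\}$. On $2k$ coordinates put $w_j=\alpha_j=t$, $z_j=1+\mu t$ and $\beta_j=0$. On the others put $w_j=\alpha_j=z_j=0$ and $\beta_j=1$. Then

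$$
g[w,\alpha]=2k(t+\mu t^2)\le1,\qquad\eta=k\mu t^2\le\varepsilon/4,\qquad\sigma_k(\alpha)\sigma_k(\beta)\ge t\sqrt{kp}/2 .
$$

So (5) holds when $k$ is at most a small constant times the stated minimum.

Finally, take $R=\min\{2,2/\sqrt\mu\}$ and $R'=\sqrt p+\mu R$. Then $RR'\le2\sqrt p+4$.

**(b)** After rescaling, $g=\|w\|_q^q/q$ and $g^*=\|z\|_{q'}^{q'}/q'$, where $1/q+1/q'=1$. Let $r\le2\le r'$ be the exponents $q,q'$ in increasing order. Then $1/r=1/2+\delta$ and $1/r'=1/2-\delta$. For each fixed $s>1$,

$$
\tfrac12\bigl(|x+t|^s+|x-t|^s\bigr)-|x|^s\asymp t^2(|x|+|t|)^{s-2}. \tag{16}
$$

Suppose that (5) holds. Then $\|w\|_q$ and $\|\alpha\|_q$ are $O(1)$. From $g^*[z,\beta]\le\eta+O(\|z\|_{q'})$, both $\|z\|_{q'}$ and $\|\beta\|_{q'}$ are $O((1+\bar\eta)^{1/q'})$. If $\bar\eta\ge1$, this gives $\|\alpha\|_q\|\beta\|_{q'}=O(\bar\eta)$.

If $\bar\eta\le1$, all four norms are $O(1)$. Apply (15), (16) and Hölder's inequality. Of the vectors $\alpha,\beta$, the one with exponent $r$ has $r$-norm $O(\bar\eta^{1/2})$, and the other has $r'$-norm $O(\bar\eta^{1/r'})$.

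In both cases $\|\alpha\|_q\|\beta\|_{q'}=O(\bar\eta\varepsilon^{-\delta})$. Since $\|x\|\le p^\delta\|x\|_{r'}$, we obtain

$$
k\bar\eta\le(p/k)^\delta\,O(\bar\eta\varepsilon^{-\delta}),
$$

which gives the upper estimate.

For the lower estimate, fix a small constant $c_0$ and choose the chords as follows.

- The chord with exponent $r$ has center $c_0k^{-1/r}$ and half-length $c_0\sqrt\varepsilon\,k^{-1/r}$ on $2k$ coordinates. Both are zero elsewhere.
- The other chord is centered at the corresponding gradient. Its half-length is zero on those $2k$ coordinates and $c_0(\varepsilon/p)^{1/r'}$ elsewhere.

Then $g[w,\alpha]\le1$, and $\eta=O(\varepsilon)$ by (16). Also $\sigma_k(\alpha)\sigma_k(\beta)\asymp\varepsilon\,(p/(k\varepsilon))^\delta$. So (5) holds for $k$ up to a constant times the stated minimum. Here $RR'=O(p^\delta)$.

**(c)** Put $\lambda=g_0'(0+)$ and suppose that (5) holds. Then $\|w\|_1,\|\alpha\|_1\le1/\lambda$. With $C_0=\lambda g_0(4/\lambda)/4$, we have $g_0^*(t)\ge(4/\lambda)(|t|-C_0)_+$. Put $E=\sum_j(|z_j|+|\beta_j|-C_0)_+$. Then

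$$
2E/\lambda\le g^*[z,\beta]\le\eta+w^Tz\le\eta+(C_0+E)/\lambda .
$$

Hence $E=O(\bar\eta)$ and $\|\beta\|\le C_0\sqrt p+O(\bar\eta)$. Since $\sigma_k(\alpha)\le1/(\lambda\sqrt k)$, condition (5) forces $k=O(p^{1/3})$.

Conversely, put $w_j=\alpha_j=c_0/k$ on $2k$ coordinates and zero elsewhere. Put $z=0$, and $\beta_j=\lambda$ for every $j$. For small $c_0$ we have $\eta=g[w,\alpha]\le1$ and $\sigma_k(\alpha)\sigma_k(\beta)\asymp\sqrt{p/k}$. So (5) holds for $k$ up to a constant times $p^{1/3}$. Here $RR'=O(\sqrt p)$. ∎

## References

[1] J. Zhu, S. Rosset, T. Hastie, R. Tibshirani, 1-norm support vector machines, in: NIPS, 2003.

[2] L. Wang, J. Zhu, H. Zou, The doubly regularized support vector machine, Statistica Sinica 16 (2006) 589–615.

[3] G.B. Ye, Y. Chen, X. Xie, Efficient variable selection in support vector machines via the alternating direction method of multipliers, in: AISTATS, 2011.

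[4] D. Liu, H. Qian, G. Dai, Z. Zhang, An iterative SVM approach to feature selection and classification in high-dimensional datasets, Pattern Recognition 46 (2013) 2531–2537.

[5] B. He, X. Yuan, On the O(1/n) convergence rate of the Douglas–Rachford alternating direction method, SIAM Journal on Numerical Analysis 50 (2012) 700–709.

[6] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, in: NIPS, 2016.

[7] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Mathematical Programming 185 (2021) 1–35.

[8] A. Ene, A. Vladu, Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares, arXiv:1902.06391, 2019.

[9] D. Adil, R. Kyng, R. Peng, S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, arXiv:1901.06764, 2019.

[10] I. Karmarkar, L. O'Carroll, A. Sidford, Solving matrix games with near-optimal matvec complexity, preprint, 2026.

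[11] G. Kornowski, O. Shamir, The oracle complexity of simplex-based matrix games, in: COLT, 2025, and its revised preprint.

[12] D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina, preprints on first-order convex optimization in nondual settings, 2026. Cited from memory; no proof above depends on them.

[13] Yu. Nesterov, Smooth minimization of non-smooth functions, Mathematical Programming 103 (2005) 127–152.

[14] C. Lemaréchal, A. Nemirovskii, Yu. Nesterov, New variants of bundle methods, Mathematical Programming 69 (1995) 111–147.

[15] J. Eckstein, B.F. Svaiter, A family of projective splitting methods for the sum of two maximal monotone operators, Mathematical Programming 111 (2008) 173–199.

[16] D. Bertsimas, S. Vempala, Solving convex programs by random walks, Journal of the ACM 51 (2004) 540–556.

[17] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures & Algorithms 30 (2007) 307–358.

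[18] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth, The gradient complexity of linear regression, in: COLT, 2020.

[19] M. Dereziński, E.N. Epperly, R.A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.
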